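\documentclass[reqno,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\diag}{diag}

\title{The Bilevel Hitchcock Problem and its Quadratic Regularization:\\
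Short Proofs of Approximation and Subdifferentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hillbrecht showed that the solutions of a quadratically regularized bilevel
Hitchcock problem accumulate only at solutions of the original bilevel problem.
He also determined the Bouligand subdifferential of a regularized
marginal-to-transport-plan mapping. We give shorter proofs of both results.
A shift of the cost variable turns the regularized bilevel problem into a
quadratic penalty problem on a fixed closed set. The approximation theorem then
follows from one comparison, without duality or multipliers and without a
boundedness assumption on the objective. The same argument shows that the
regularized solutions are exactly feasible for the original problem once the
regularization parameter is small. The subdifferential is read off from the
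explicit inverse of the dual solution operator, with no need for directional
derivatives.
\end{abstract}

\section{Introduction}

For nonnegative marginals $\mu_1 \in \R^{n_1}$, $\mu_2 \in \R^{n_2}$ of equal
mass and a cost matrix $c \in \R^{n_1 \times n_2}$, the Hitchcock problem reads
\begin{equation}\label{pr:H}\tag{H}
  \min_{\pi \in \R^{n_1 \times n_2}} \ \scp{c}{\pi}
  \quad \text{s.t.} \quad
  \pi \geq 0, \quad \pi \one = \mu_1, \quad \pi^\top \one = \mu_2 .
\end{equation}
Here $\one$ is a vector of ones. All scalar products and norms are Euclidean
(Frobenius for matrices), and inequalities hold entrywise. Fix a target marginal
$\mu_2^\drm \geq 0$, a cost $c_\drm$, and a lower semicontinuous objective
$\Jcal \colon \R^{n_1 \times n_2} \times \R^{n_1} \to \R$. The associated
\emph{bilevel Hitchcock problem} is
\begin{equation}\label{pr:BH}\tag{BH}
  \begin{array}{rl}
    \min\limits_{\pi, \mu_1} & \Jcal(\pi, \mu_1) \\[0.4em]
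    \text{s.t.} & \mu_1 \geq 0, \quad \mu_1^\top \one = (\mu_2^\drm)^\top \one, \\[0.2em]
    & \pi \text{ solves \eqref{pr:H} for } \mu_1, \ \mu_2^\drm, \ c_\drm .
  \end{array}
\end{equation}
Since \eqref{pr:H} may have many solutions, one replaces it by the quadratically
regularized problem studied in \cite{LMM}. For bilevel problems over measures,
this was done in \cite{PartI,PartII}. The finite-dimensional case is the subject
of Hillbrecht's thesis \cite{Thesis} and of his paper \cite{PartIII}. That paper
has two principal results, and its proofs are the shortest we know of.

The first result is the approximation theorem
\cite[Lemma~2.9, Theorem~2.10, Corollary~2.12]{PartIII}: as the regularization
parameter $\gamma$ vanishes, all cluster points of regularized bilevel solutions
solve \eqref{pr:BH}. Its proof uses linear programming duality twice, a
multiplier representation of the regularized plan, and a sequence of couplings
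that follows the moving marginals and converges to a prescribed optimal plan.
It also assumes that $\Jcal$ is bounded on bounded sets. We need none of this.
In the variable $d = c + \gamma \pi$, the feasible set of the regularized bilevel
problem does not depend on $\gamma$, and it is closed because optimality of a
plan is inherited by restriction. What remains is the usual convergence argument
for a penalty method.

The second result \cite[Proposition~3.7, Theorems~3.10 and~3.11]{PartIII} gives
the points of differentiability, the derivative, and the Bouligand
subdifferential of a regularized marginal-to-transport-plan mapping. Its proof
first establishes Hadamard directional differentiability, by means of difference
quotients, the Browder--Minty theorem, and a chain rule. It then decides when the
directional derivative is linear. We skip these steps by using the dual variables
as coordinates throughout.

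Section~\ref{sc:PROB} proves the approximation theorem and adds exact
feasibility and an error bound for small $\gamma$. Section~\ref{sc:DERIV} proves
the differentiability theorem. The two sections are independent, and neither
relies on a result from the literature cited here.

Several ingredients are borrowed. The recovery cost $c_\drm - \gamma \pi^*$ comes
from \cite[Corollary~2.12]{PartIII}, whose author thanks G.~Wachsmuth for an
observation that shortened its proof. Our step is to apply this shift to all
feasible points and in both directions. Lemma~\ref{lm:shift} itself is the
standard variational inequality for a projection, see
\cite[Lemma~2.1]{GSN}. The restriction property is classical
\cite[Theorem~4.6]{Villani}, and the behavior of supports along a convergent
sequence is exploited, through dual variables, in \cite[Lemma~2.2]{PartIII}.
The last paragraph of our proof of Theorem~\ref{th:DERIV} condenses the proof of
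\cite[Theorem~3.11]{PartIII}, which already perturbs the dual variables.
Describing limiting derivatives by sign patterns is customary for piecewise
affine mappings \cite{Scholtes,DGP}, and \cite{CCMW} treats the analogous
questions for an elliptic equation.

\section{The Bilevel Hitchcock Problem without Duality}\label{sc:PROB}

The constraints force $\mu_1 = \pi \one$. We therefore eliminate $\mu_1$ and put
\begin{equation*}
  J(\pi) \coloneqq \Jcal(\pi, \pi \one),
  \qquad
  P \coloneqq \{ \pi \in \R^{n_1 \times n_2} \colon
     \pi \geq 0, \ \pi^\top \one = \mu_2^\drm \}.
\end{equation*}
The set $P$ is nonempty and compact, so the lower semicontinuous function $J$ is
bounded below on $P$. For $\pi \in P$, the constraints on $\mu_1$ in
\eqref{pr:BH} hold automatically.

Call $h \in \R^{n_1 \times n_2}$ \emph{admissible} at $\pi \geq 0$ if
$h \one = 0$, $h^\top \one = 0$, and $\pi + h \geq 0$. Call $\pi$
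\emph{$d$-optimal} if it solves \eqref{pr:H} for its own marginals and the cost
$d$, that is, if
\begin{equation}\label{eq:opt}
  \scp{d}{h} \geq 0 \quad \text{for all } h \text{ admissible at } \pi .
\end{equation}

\begin{lemma}\label{lm:closed}
If $\pi$ is $d$-optimal and $0 \leq t \theta \leq \pi$ for some $t > 0$, then
$\theta$ is $d$-optimal. Consequently,
\begin{equation*}
  E \coloneqq \{ (\pi, d) \in P \times \R^{n_1 \times n_2} \colon
     \pi \text{ is $d$-optimal} \}
\end{equation*}
is closed.
\end{lemma}

\begin{proof}
If $h$ is admissible at $\theta$, then $\pi + th \geq t(\theta + h) \geq 0$.
Thus $th$ is admissible at $\pi$, and $\scp{d}{h} \geq 0$.

Now let $E \ni (\pi_k, d_k) \to (\pi, d)$. For large $k$ we have
$\pi/2 \leq \pi_k$, so $\pi$ is $d_k$-optimal. Let $k \to \infty$ in
\eqref{eq:opt}.
\end{proof}

Problem \eqref{pr:BH} asks to minimize $J$ over
$\{\pi \colon (\pi, c_\drm) \in E\}$. This set is compact, and it contains every
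minimizer of $\scp{c_\drm}{\cdot}$ over $P$. Hence \eqref{pr:BH} has a solution.

\subsection{Tikhonov Regularization as a Shift of the Cost}

For $\gamma > 0$, the regularized lower-level problem is
\begin{equation}\label{pr:Hg}\tag{H$_\gamma$}
  \min_{\pi} \ \scp{c}{\pi} + \frac{\gamma}{2} \norm{\pi}^2
  \quad \text{s.t.} \quad
  \pi \geq 0, \quad \pi \one = \mu_1, \quad \pi^\top \one = \mu_2 ,
\end{equation}
and the regularized bilevel problem of \cite{PartIII} is
\begin{equation}\label{pr:BHg}\tag{BH$_\gamma$}
  \begin{array}{rl}
    \min\limits_{\pi, \mu_1, c}
    & \Jcal(\pi, \mu_1) + \frac{1}{2\gamma} \norm{c - c_\drm}^2 \\[0.4em]
    \text{s.t.} & \mu_1 \geq 0, \quad \mu_1^\top \one = (\mu_2^\drm)^\top \one, \\[0.2em]
    & \pi \text{ solves \eqref{pr:Hg} for } \mu_1, \ \mu_2^\drm, \ c .
  \end{array}
\end{equation}

\begin{lemma}\label{lm:shift}
The triple $(\pi, \pi \one, c)$ is feasible for \eqref{pr:BHg} if and only if
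$(\pi, c + \gamma \pi) \in E$.
\end{lemma}

\begin{proof}
Let $\pi \in P$. Passing from $\pi$ to $\pi + th$, with $h$ admissible and
$0 < t \leq 1$, changes the objective of \eqref{pr:Hg} by
$t \scp{c + \gamma \pi}{h} + \frac{\gamma}{2} t^2 \norm{h}^2$. This is
nonnegative for all such $t$ if and only if $\scp{c + \gamma \pi}{h} \geq 0$.
\end{proof}

With $d = c + \gamma \pi$, problem \eqref{pr:BHg} thus becomes
\begin{equation*}
  \min_{(\pi, d) \in E} \ J(\pi) + \frac{1}{2\gamma} \norm{d - c_\drm - \gamma \pi}^2 .
\end{equation*}
The set $E$ is nonempty and closed. On it, the objective is lower semicontinuous
and has bounded sublevel sets. Hence \eqref{pr:BHg} has a solution, too.

\subsection{Convergence of the Regularized Solutions}

Let $J^*$ be the optimal value of \eqref{pr:BH}, and let $0 < \gamma_k \to 0$.
As in \cite{PartIII}, a \emph{recovery sequence} for a solution of \eqref{pr:BH}
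is a sequence of feasible points of (BH$_{\gamma_k}$) whose objective values have
limit superior at most $J^*$.

\begin{theorem}\label{th:APPROX}
Every solution $(\pi^*, \mu_1^*)$ of \eqref{pr:BH} has the recovery sequence
$(\pi^*, \mu_1^*, c_\drm - \gamma_k \pi^*)$. If $(\pi_k, \mu_{1,k}, c_k)$ solves
\textup{(BH$_{\gamma_k}$)} for each $k$, then $c_k \to c_\drm$, the sequence
$(\pi_k, \mu_{1,k})$ has a cluster point, and each of its cluster points solves
\eqref{pr:BH}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:shift}, $(\pi^*, \mu_1^*, c_\drm - \gamma_k \pi^*)$ is feasible
for (BH$_{\gamma_k}$). Its objective value is
$J^* + \frac{\gamma_k}{2} \norm{\pi^*}^2$. This proves the first claim and gives
\begin{equation}\label{eq:key}
  J(\pi_k) + \frac{1}{2\gamma_k} \norm{c_k - c_\drm}^2
  \leq J^* + \frac{\gamma_k}{2} \norm{\pi^*}^2 .
\end{equation}
As $J$ is bounded below on $P$, it follows that $c_k \to c_\drm$. As $P$ is
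compact, $(\pi_k)$ has a cluster point, and
$d_k \coloneqq c_k + \gamma_k \pi_k \to c_\drm$. Let $\bar\pi$ be any cluster
point. Since $(\pi_k, d_k) \in E$ and $E$ is closed, $(\bar\pi, \bar\pi \one)$ is
feasible for \eqref{pr:BH}. Lower semicontinuity and \eqref{eq:key} yield
$J(\bar\pi) \leq J^*$.
\end{proof}

This completes the proof of the approximation theorem. The same two lemmas give
a sharper statement. For fixed marginals and a fixed cost, it is classical that
the solution of \eqref{pr:Hg} solves \eqref{pr:H} when $\gamma$ is small
\cite{MM,GSN}. The following is a bilevel counterpart.

\begin{corollary}\label{co:exact}
There is $\gamma_0 > 0$ with the following property. If $\gamma < \gamma_0$ and
$(\pi, \mu_1, c)$ solves \eqref{pr:BHg}, then $(\pi, \mu_1)$ is feasible for
\eqref{pr:BH}, and every solution $(\pi^*, \mu_1^*)$ of \eqref{pr:BH} satisfies
\begin{equation*}
  0 \leq \Jcal(\pi, \mu_1) - J^* \leq \frac{\gamma}{2} \norm{\pi^*}^2,
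  \qquad
  \norm{c - c_\drm} \leq \gamma \norm{\pi^*} .
\end{equation*}
\end{corollary}

\begin{proof}
If feasibility fails for arbitrarily small $\gamma$, there is a sequence as in
Theorem~\ref{th:APPROX} in which no $\pi_k$ is $c_\drm$-optimal. Passing to a
subsequence, we may assume that all $\pi_k$ have the same support. Then each
$\pi_k$ dominates a positive multiple of $\pi_1$. By Lemma~\ref{lm:closed},
$\pi_1$ is $d_k$-optimal for all $k$, hence $c_\drm$-optimal, a contradiction.
Feasibility gives $J(\pi) \geq J^*$, and both estimates now follow from
\eqref{eq:key}.
\end{proof}

\section{The Regularized Dual Problem}\label{sc:DERIV}

Fix a cost $c$ and parameters $\gamma, \varepsilon > 0$. Let
$V \coloneqq \R^{n_1} \times \R^{n_2}$ and
$\Omega \coloneqq \{1, \dots, n_1\} \times \{1, \dots, n_2\}$. We write
$A \colon V \to \R^{n_1 \times n_2}$ for the outer sum,
$(A\alpha)_{ij} = (\alpha_1 \oplus \alpha_2)_{ij} = \alpha_1^i + \alpha_2^j$.
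Its adjoint is $A^* M = (M \one, M^\top \one)$. In \cite[Section~3]{PartIII}, the
dual of \eqref{pr:Hg} is regularized once more. For
$\mu = (\mu_1, \mu_2) \in V$, the resulting optimality system is
\begin{equation}\label{eq:Phi}
  \Phi(\alpha) \coloneqq \frac{1}{\gamma} A^* (A\alpha - c)_+ + \varepsilon \alpha = \mu ,
\end{equation}
where $(\cdot)_+$ is the entrywise positive part.

The mapping $\Phi$ is Lipschitz continuous. It is the gradient of the strongly
convex function
$\frac{1}{2\gamma} \norm{(A\alpha - c)_+}^2 + \frac{\varepsilon}{2} \norm{\alpha}^2$.
Subtracting $\scp{\mu}{\alpha}$ from this function and minimizing shows that
\eqref{eq:Phi} has exactly one solution $\alpha = \Fcal(\mu)$. Moreover,
$\Fcal = \Phi^{-1}$ is Lipschitz continuous, because
$\scp{\Phi(\alpha) - \Phi(\beta)}{\alpha - \beta} \geq \varepsilon \norm{\alpha - \beta}^2$.
The \emph{regularized marginal-to-transport-plan mapping}, denoted by
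$\Scal_{\gamma, \varepsilon}$ in \cite{PartIII}, is
\begin{equation*}
  \Scal \colon V \to \R^{n_1 \times n_2},
  \qquad
  \Scal(\mu) \coloneqq \frac{1}{\gamma} \bigl( A \Fcal(\mu) - c \bigr)_+ .
\end{equation*}

\subsection{Derivatives and Bouligand Subgradients}

The \emph{Bouligand subdifferential} $\partial_B \Scal(\mu)$ consists of all
limits of derivatives $\Scal'(\mu_k)$ along sequences $\mu_k \to \mu$ of points
of differentiability. We use the notation of \cite{PartIII}.

\begin{definition}
\begin{enumerate}
  \item $\Omega_+(\mu)$ and $\Omega_0(\mu)$ are the sets of indices at which
  $A\Fcal(\mu) - c$ is positive and zero, respectively.

  \item For $\Bcal \subset \Omega$ with indicator matrix $\chi$, let
  $\Mcal(\Bcal)$ be entrywise multiplication by $\chi$, and let
  \begin{equation*}
    \Ncal(\Bcal) \coloneqq A^* \Mcal(\Bcal) A
    = \begin{pmatrix}
        \diag(\chi \one) & \chi \\
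        \chi^\top & \diag(\chi^\top \one)
      \end{pmatrix}.
  \end{equation*}
  Since $\Mcal(\Bcal)$ is an orthogonal projection, $\Ncal(\Bcal)$ is positive
  semidefinite, and we may put
  \begin{equation*}
    G(\Bcal) \coloneqq \Mcal(\Bcal) \, A \,
      \bigl( \Ncal(\Bcal) + \gamma \varepsilon I \bigr)^{-1} .
  \end{equation*}

  \item A set $\Acal \subset \Bcal$ has an \emph{outer structure} with respect to
  $\Bcal$ if, for some $v \in V$, the matrix $Av$ is positive on $\Acal$ and
  negative on $\Bcal \setminus \Acal$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{th:DERIV}
Let $\mu \in V$.
\begin{enumerate}
  \item[\textup{(a)}] $\Scal$ is differentiable at $\mu$ if and only if
  $\Omega_0(\mu) = \emptyset$. In that case, $\Scal'(\mu) = G(\Omega_+(\mu))$.
  \item[\textup{(b)}] The Bouligand subdifferential is
  \begin{equation*}
    \partial_B \Scal(\mu)
    = \bigl\{ G(\Omega_+(\mu) \cup \Acal) \colon
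      \Acal \text{ has an outer structure with respect to } \Omega_0(\mu) \bigr\}.
  \end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\alpha \coloneqq \Fcal(\mu)$, $z \coloneqq A\alpha - c$,
$\Omega_+ \coloneqq \Omega_+(\mu)$, and $\Omega_0 \coloneqq \Omega_0(\mu)$. The
mapping $v \mapsto \mu_v \coloneqq \Phi(\alpha + v)$ is a bi-Lipschitz bijection
of $V$ that sends $0$ to $\mu$, and
\begin{equation*}
  \gamma \Scal(\mu_v) = (z + Av)_+ .
\end{equation*}
Choose $r > 0$ so small that, for $\norm{v} < r$, adding $Av$ preserves the sign
of every nonzero entry of $z$.

(a) Let $\Omega_0 = \emptyset$ and $\norm{v} < r$. Then
$(z + Av)_+ - z_+ = \Mcal(\Omega_+) Av$, so
\begin{equation*}
  \gamma \bigl( \Scal(\mu_v) - \Scal(\mu) \bigr) = \Mcal(\Omega_+) Av,
  \qquad
  \gamma (\mu_v - \mu) = \bigl( \Ncal(\Omega_+) + \gamma \varepsilon I \bigr) v .
\end{equation*}
Eliminating $v$ shows that $\Scal$ is affine near $\mu$ with derivative
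$G(\Omega_+)$.

Let instead $(i,j) \in \Omega_0$. The nonnegative function $\Scal_{ij}$ vanishes
at $\mu$. If it were differentiable there, its derivative would be zero, and thus
$\Scal_{ij}(\mu_v) = o(\norm{v})$. But $v = (t \one, 0)$ gives
$\Scal_{ij}(\mu_v) = t/\gamma$ for all $t > 0$.

(b) Let $\norm{v} < r$. By (a), $\Scal$ is differentiable at $\mu_v$ exactly when
$Av$ has no zero on $\Omega_0$, and then
\begin{equation*}
  \Scal'(\mu_v) = G(\Omega_+ \cup \Acal_v),
  \qquad
  \Acal_v \coloneqq \{ (i,j) \in \Omega_0 \colon (Av)_{ij} > 0 \} .
\end{equation*}
As $v$ runs through all vectors for which $Av$ has no zero on $\Omega_0$, the set
$\Acal_v$ runs through the sets with an outer structure. Also,
$\Acal_{tv} = \Acal_v$ for $t > 0$. Hence, on each of the neighborhoods
$\{ \mu_v \colon \norm{v} < \rho \}$, $0 < \rho \leq r$, the values of $\Scal'$
form exactly the finite set claimed in (b). These neighborhoods shrink to $\mu$,
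so this set is $\partial_B \Scal(\mu)$.
\end{proof}

\begin{remark}
The directional derivatives of \cite[Lemma~3.4, Proposition~3.5]{PartIII} were
not used, but they can be read off in the same coordinates. Let ${\max}'(z; w)$
equal $w$ on $\Omega_+$, $w_+$ on $\Omega_0$, and $0$ elsewhere. For
$\norm{v} < r$ we have $(z + Av)_+ = z_+ + {\max}'(z; Av)$, and therefore
\begin{equation*}
  \mu_v - \mu = L(v) \coloneqq \frac{1}{\gamma} A^* {\max}'(z; Av) + \varepsilon v .
\end{equation*}
So $L$ maps a ball around $0$ bijectively onto a neighborhood of $0$. Being
positively homogeneous, $L$ is a bijection of $V$. If $L(\eta) = h$, then
$\mu + th = \mu_{t\eta}$ for small $t \geq 0$, which gives
\begin{equation*}
  \Fcal(\mu + th) = \Fcal(\mu) + t \eta,
  \qquad
  \Scal(\mu + th) = \Scal(\mu) + \frac{t}{\gamma} {\max}'(z; A\eta) .
\end{equation*}
Since $\Fcal$ and $\Scal$ are Lipschitz continuous, these directional derivatives
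are Hadamard derivatives.
\end{remark}

\begin{thebibliography}{99}

\bibitem{CCMW}
C.~Christof, C.~Clason, C.~Meyer, and S.~Walther,
Optimal control of a non-smooth semilinear elliptic equation,
\emph{Math. Control Relat. Fields} 8 (2018), 247--276.

\bibitem{DGP}
J.-P.~Dussault, J.\,Ch.~Gilbert, and B.~Plaquevent-Jourdain,
On the B-differential of the componentwise minimum of two affine vector functions,
\emph{Math. Program. Comput.} 17 (2025), 1--52.

\bibitem{GSN}
A.~Gonz\'alez-Sanz and M.~Nutz,
Quantitative convergence of quadratically regularized linear programs,
arXiv:2408.04088.

\bibitem{Thesis}
S.~Hillbrecht,
\emph{A Quadratic Regularization of Optimal Transport Problems and Its
Application to Bilevel Optimization},
doctoral thesis, Technische Universit\"at Dortmund, 2024.

\bibitem{PartIII}
S.~Hillbrecht,
Bilevel optimization of the Kantorovich problem and its quadratic regularization,
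Part III: The finite-dimensional case,
\emph{J. Nonsmooth Anal. Optim.} 6 (2026), 13780; arXiv:2406.08992.
Statement numbers refer to the 2026 version.

\bibitem{PartII}
S.~Hillbrecht, P.~Manns, and C.~Meyer,
Bilevel optimization of the Kantorovich problem and its quadratic regularization,
Part II: Convergence analysis,
\emph{Appl. Math. Optim.} 90 (2024), 20.

\bibitem{PartI}
S.~Hillbrecht and C.~Meyer,
Bilevel optimization of the Kantorovich problem and its quadratic regularization,
Part I: Existence results,
arXiv:2206.13220.

\bibitem{LMM}
D.\,A.~Lorenz, P.~Manns, and C.~Meyer,
Quadratically regularized optimal transport,
\emph{Appl. Math. Optim.} 83 (2021), 1919--1949.

\bibitem{MM}
O.\,L.~Mangasarian and R.\,R.~Meyer,
Nonlinear perturbation of linear programs,
\emph{SIAM J. Control Optim.} 17 (1979), 745--752.

\bibitem{Scholtes}
S.~Scholtes,
\emph{Introduction to Piecewise Differentiable Equations},
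Springer, 2012.

\bibitem{Villani}
C.~Villani,
\emph{Optimal Transport: Old and New},
Springer, 2009.

\end{thebibliography}

\end{document}
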